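# How Long Stochastic Extremum Seeking Conceals Its Destination

Claude

*Autonomous unpublished manuscript*

**Abstract**—Random perturbations were brought into extremum seeking (ES) partly to make the motion hard to predict. We ask how soon an observer who sees the exact positions, but neither the perturbations nor the measured outputs, can tell where the scheme is going. For quadratic maps and gain $\beta\to0$, we find the limit of the observer's minimax error after $\beta^{-\tau}$ steps, for all but isolated $\tau\in(0,1)$. We treat symmetric independent perturbations with all moments and a density of Hellinger exponent $\alpha\in(0,2]$, and fractional Gaussian noise, which corresponds to $\alpha>2$. The limit is a staircase: it is the error of the best method given $\lfloor \tau/(\alpha(1-\tau))\rfloor$ Krylov vectors of the Hessian. For $\alpha<2$ the staircase drops to zero at $\tau=2\alpha/(2+\alpha)$, in every dimension. Bernoulli perturbations in dimension $N$ disclose the destination exactly, with high probability, in $O(N^2)$ steps. For independent perturbations with a density, known stable actuator dynamics and washout filters leave the limit unchanged.

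**Index Terms**—Extremum seeking (ES), Krylov information, minimax estimation, predictability.

## I. INTRODUCTION

Extremum seeking steers a system towards the optimum of an unknown map by correlating a perturbation with the measured output. Manzie and Krstic [9] replaced the customary sinusoid by a random sequence. One of their reasons was that a vehicle following a periodic pattern is easy to anticipate. Their first order scheme, started at the origin of $\mathbb R^N$, is

$$x_{k+1}=x_k-\beta v_k\,y(u_k),\qquad u_k=x_k+v_k,\qquad x_0=0. \tag{1}$$

*Assumption 1.1:* The elements of $v_k$ are independent copies of a stationary scalar sequence with a symmetric marginal law and unit variance. There is $\gamma\in[1/2,1)$ such that $\mathbb E|\sum_{l<k}\phi(v_l)|^p\le C_{p,\phi}k^{\gamma p}$ for every $p\ge2$ and every polynomial $\phi$ of degree at most three with $\mathbb E\phi(v_0)=0$.

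Unit variance is a choice of units. For symmetric independent perturbations with all moments finite, the assumption holds with $\gamma=1/2$ by the Marcinkiewicz–Zygmund inequality.

Independent perturbations certainly make the next position uncertain. An adversary may be more interested in the destination, which the scheme takes about $1/\beta$ steps to approach. We therefore ask how well it can be predicted from $u_0,\dots,u_{T-1}$ when $T\ll1/\beta$. Two sources of information turn out to compete. One is the slow trend of the trajectory, whose derivatives become visible one at a time. The other is the fluctuation about the trend, which encodes the whole map but can be read at these horizons only if the perturbation density is rough.

Existing analyses of stochastic ES address convergence, bias and variance [7]–[9]. In simultaneous perturbation stochastic approximation, accuracy favors Bernoulli perturbations [11], and negatively correlated perturbations can reduce the variance [7]. Concealment leads to the opposite preferences: smooth densities and positive correlation.

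Hiding a goal from an observer has been studied for agents on graphs [14] and for query strategies in convex optimization [15]. There the strategy is designed for privacy. In [6] an objective is reconstructed from observed stochastic gradient evaluations. Closest in technique is [12], which extrapolates the limit of noisy iterates and bounds the error with Chebyshev polynomials. We know of no earlier result on the predictability of the destination of (1).

The optimality of Chebyshev iteration given Krylov information is classical [10], [13]. So are Hellinger exponents [3] and the Hellinger process [4]. Our contribution is to identify exactly which information the closed loop releases, and when.

## II. INFORMATION CARRIED BY THE FIRST ORDER SCHEME

*Assumption 2.1:* The map is

$$y_\theta(u)=(u-x^*)^\top A(u-x^*)+y_{\min},$$

where $\theta=(A,x^*,y_{\min})$ lies in a compact set $\Theta$ on which $A$ is symmetric positive definite.

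The observer knows (1), $\beta$, $\Theta$ and the perturbation law. Let $\mathbb P_\theta$ be the law of $u_0,\dots,u_{T-1}$. The minimax error is

$$\mathcal R=\inf_{\hat x}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\big|\hat x(u_0,\dots,u_{T-1})-x^*\big|.$$

All limits are taken as $\beta\to0$, with $N$ and $\Theta$ fixed. Unless stated otherwise, $T\beta^\tau\to b\in(0,\infty)$ for some $0<\tau<1$. We put $s=\beta T$, which is of order $\beta^{1-\tau}$.

We write $X\preceq Y$ if, for each $\epsilon>0$, with probability tending to one, $|X|\le\beta^{-\epsilon}Y$ holds *simultaneously* for all parameters and time indices involved. For this purpose the trajectories for all $\theta$ are driven by the same perturbations. For a sequence $z_0=0,z_1,\dots,z_T$ define

$$\|z\|=\max_{k<k'}\frac{|z_{k'}-z_k|}{((k'-k)/T)^{1/2}},\qquad \|z\|_{\rm rms}^2=\frac1T\sum_{k<T}|z_k|^2 .$$

Then $\|z\|_{\rm rms}\le\max|z_k|\le\|z\|\le T\max|z_{k+1}-z_k|$. Constants $C$ do not depend on $\beta$ or $\theta$.

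### A. The Averaged System

For a quadratic polynomial $q$ we have $\mathbb E[v_0q(x+v_0)]=\nabla q(x)$. The averaged trajectory is therefore

$$\bar x_k=x^*-(I-2\beta A)^kx^*=-\sum_{i\ge1}\binom ki(-2\beta)^i m_i,\qquad m_i=A^ix^*. \tag{2}$$

The fluctuation about it is described by $W_k(q)=\sum_{l<k}\big(v_lq(v_l)-\nabla q(0)\big)$.

**Lemma 1:** Let Assumptions 1.1 and 2.1 hold, and suppose only that $\beta T$ is bounded. Then $|x_{k+1}-x_k|\preceq\beta$ for $k<T$, and $|x_k-\bar x_k|\preceq\beta T^\gamma$ for $k\le T$. For $q$ in any bounded set of quadratic polynomials,

$$\sum_{l<k}v_lq(u_l)=\sum_{l<k}\nabla q(\bar x_l)+W_k(q)+\rho_k,\qquad \|W(q)\|\preceq T^\gamma,\quad\|\rho\|\preceq sT^\gamma. \tag{3}$$

*Proof:* Let $\phi$ range over the centered monomials of degree at most three. Markov's inequality with large $p$ and a union bound give

$$\Big|\sum_{l=k}^{k'-1}\phi(v_l)\Big|\preceq(k'-k)^\gamma,\qquad 0\le k<k'\le T. \tag{4}$$

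In particular $|v_k|\preceq1$. Write $vq(x+v)-\nabla q(x)=\sum_\phi\phi(v)p_\phi(x)$, where the $p_\phi$ are vector polynomials with bounded coefficients. Taking $x=0$ gives the bound on $W$.

Stop at the first time that $|x_k-\bar x_k|>1$. Before this time $x_l$ is bounded and its steps are $\preceq\beta$. Hence $p_\phi(x_l)-p_\phi(0)$ has total variation $\preceq s$. Summation by parts and (4) give

$$\Big|\sum_{l=k}^{k'-1}\phi(v_l)\big(p_\phi(x_l)-p_\phi(0)\big)\Big|\preceq s(k'-k)^\gamma .$$

This proves (3) up to the stopping time, with $x_l$ in place of $\bar x_l$. For $q=y_\theta$ it gives

$$x_k-\bar x_k=-2\beta A\sum_{l<k}(x_l-\bar x_l)-\beta W_k(y_\theta)-\beta\rho_k. \tag{5}$$

By Gronwall's inequality, $|x_k-\bar x_k|\preceq\beta T^\gamma\le C\beta^{1-\gamma}$. Thus, with probability tending to one, no stopping occurs. Replacing $x_l$ by $\bar x_l$ adds a term of norm $\preceq T\beta T^\gamma=sT^\gamma$. ∎

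Call two parameters *$j$-equivalent* if they have the same $m_1,\dots,m_j$. For each equivalence class, take the radius of the smallest ball containing its destinations $x^*$. Let $r_j$ be the supremum of these radii. It is the worst-case error of the best method that is told $m_1,\dots,m_j$. In particular $r_0$ is the error with no observations.

The next lemma follows the classical arguments of [10], [13].

**Lemma 2:** For every $\Theta$, $r_{N+1}=0$. If all matrices in $\Theta$ are diagonal, as in [9], then $r_2=0$. If $\Theta$ consists of all parameters with $\lambda_-I\le A\le\lambda_+I$, $|x^*|\le R$ and $y_{\min}$ in a given compact interval, where $0<\lambda_-<\lambda_+$ and $R>0$, then $r_N>0$ and

$$r_j=R\Big/\,\mathcal C_j\Big(\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\Big),\qquad0\le j<N, \tag{6}$$

where $\mathcal C_j$ is the Chebyshev polynomial of degree $j$.

*Proof:* The span of $m_1,\dots,m_N$ is $A$-invariant, and $Am_i=m_{i+1}$ determines $A$ on it. Hence $m_1,\dots,m_{N+1}$ determine $x^*=A^{-1}m_1$. For diagonal $A$, apply this to each coordinate.

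In (6) the case $j=0$ is clear. For $j\ge1$, denote the right side by $R\varepsilon$ and put

$$p(\lambda)=\varepsilon\,\mathcal C_j\Big(\frac{\lambda_++\lambda_--2\lambda}{\lambda_+-\lambda_-}\Big).$$

Since $p(0)=1$, the vector $x^*-p(A)x^*$ is a fixed linear combination of $m_1,\dots,m_j$. It is within $R\varepsilon$ of $x^*$, so $r_j\le R\varepsilon$.

Conversely, take $\lambda_0<\dots<\lambda_j$ in $[\lambda_-,\lambda_+]$ with $p(\lambda_i)=(-1)^i\varepsilon$. Let $\ell_i$ be the value at zero of the $i$th Lagrange basis polynomial. Its sign is $(-1)^i$, so $\varepsilon\sum|\ell_i|=1$. Give $A$ these eigenvalues, and give $x^*$ the corresponding squared components $R^2\varepsilon|\ell_i|$. If $\deg\tilde p\le j$ and $\tilde p(0)=1$, the Cauchy–Schwarz inequality gives

$$|\tilde p(A)x^*|^2=R^2\varepsilon\sum_i|\ell_i|\tilde p(\lambda_i)^2\ge R^2\varepsilon^2 .$$

Thus $x^*$ is at distance at least $R\varepsilon$ from $\operatorname{span}(m_1,\dots,m_j)$. Let $O$ be the orthogonal reflection in this span. Then $(OAO,Ox^*)$ is $j$-equivalent to $(A,x^*)$, and $|Ox^*-x^*|\ge2R\varepsilon$.

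For $r_N$, take $A$ with distinct eigenvalues in $(\lambda_-,\lambda_+)$ and a cyclic vector $x^*$ with $|x^*|<R$. Let $w\ne0$ be orthogonal to $m_1,\dots,m_{N-1}$, so that $w^\top x^*\ne0$. Adding a small multiple of $ww^\top$ to $A$, with $m_1$ fixed, preserves $m_1,\dots,m_N$ and changes $x^*$. ∎

**Lemma 3:** (a) If $d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta'})\to0$ for every $j$-equivalent pair, then $\liminf\mathcal R\ge r_j$.

(b) If $m=(m_1,\dots,m_j)$ has an estimator that is consistent uniformly on $\Theta$, then $\limsup\mathcal R\le r_j$.

*Proof:* Projection onto the convex hull of the destinations lets us assume that estimators are bounded.

(a) For finitely many equivalent parameters $\theta_i$, Jensen's inequality gives

$$\mathbb E_{\theta_i}|\hat x-x_i^*|\ge|\mathbb E_{\theta_1}\hat x-x_i^*|-o(1),$$

uniformly in $\hat x$. The maximum over $i$ is at least the radius of $\{x_i^*\}$, less $o(1)$. Now take increasingly fine finite nets of a class.

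(b) Given $\epsilon>0$, there is $\delta>0$ such that every set $\{x^*(\theta):|m(\theta)-\hat m|\le\delta\}$ has radius at most $r_j+\epsilon$. Otherwise take counterexamples with $\delta\to0$ and $\hat m$ convergent. By compactness they eventually lie within $\epsilon$ of the destinations of one class, a contradiction. Round the estimate $\hat m$ to a fine grid and output the center of its set, or any destination if the set is empty. ∎

**Theorem 1:** Under Assumptions 1.1 and 2.1, if $j<(1-\gamma)\tau/(1-\tau)$ then $\limsup\mathcal R\le r_j$.

*Proof:* We may suppose $j\ge1$. By (2), (4) and Lemma 1,

$$\Big|\frac1T\sum_{l<k}u_l+\sum_{i=1}^j\frac{(-2)^i}{T^{i+1}}\binom k{i+1}s^im_i\Big|\preceq s^{j+1}+T^{\gamma-1}.$$

Take $k=\lfloor aT/j\rfloor$ for $a=1,\dots,j$. The coefficient matrix of the unknowns $s^im_i$ converges to a Vandermonde matrix with rescaled rows and columns, which is invertible. Solving the system estimates each $m_i$ with error $\preceq s+T^{\gamma-1}s^{-j}$. This is bounded by a positive power of $\beta$, so Lemma 3(b) applies. ∎

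### B. Comparison of Two Maps

Given the positions, an observer can run the scheme for any candidate $\theta'$:

$$x_0^{\theta'}=0,\qquad x_{k+1}^{\theta'}=x_k^{\theta'}-\beta(u_k-x_k^{\theta'})\,y_{\theta'}(u_k).$$

Thus $x_k^{\theta'}$ is a function of $u_0,\dots,u_{k-1}$. Let $\theta$ be the true parameter, and put $D_k=x_k^{\theta'}-x_k$ and $q=y_{\theta'}-y_\theta$. Then $D$ obeys the exact linear recursion

$$D_{k+1}=D_k+\beta y_{\theta'}(u_k)D_k-\beta v_kq(u_k). \tag{7}$$

Primes denote quantities belonging to $\theta'$. Define $c_1=m_1'-m_1$ and $c_{i+1}=(A'-A)m_i$. Since

$$m_{i+1}'-m_{i+1}=A'(m_i'-m_i)+c_{i+1}, \tag{8}$$

the sums $\sum_{i\le j}|c_i|$ and $\sum_{i\le j}|m_i'-m_i|$ are comparable. Fix an integer $d>1/(1-\tau)$, larger than any $j$ under consideration, and set

$$\Pi_k=-\sum_{i=1}^d\binom ki(-2\beta)^ic_i,\qquad\Delta=\sum_{i=1}^ds^i|c_i|+\beta T^\gamma .$$

**Lemma 4:** Under Assumptions 1.1 and 2.1,

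$$\|D-\Pi+\beta W(q)\|\preceq s\Delta,\qquad\|D\|\preceq\Delta .$$

Both $\|\Pi\|$ and $\|\Pi\|_{\rm rms}$ are comparable to $\sum_{i\le d}s^i|c_i|$.

*Proof:* The upper bound on $\|\Pi\|$ follows from its increments. The lower bound on $\|\Pi\|_{\rm rms}$ follows from $T^{-i}\binom ki=(k/T)^i/i!+O(1/T)$ and the linear independence of the monomials.

We have $\nabla q(x)=2(A'-A)x-2c_1$. Hence (2) gives

$$-\beta\sum_{l<k}\nabla q(\bar x_l)=-\sum_{i\ge1}\binom ki(-2\beta)^ic_i .$$

The terms with $i>d$ have total norm at most $Cs^{d+1}\le Cs\beta$. Sum (7) and use (3). The remaining term $\beta\sum_{l<k}y_{\theta'}(u_l)D_l$ has norm $\preceq s\|D\|$. Absorbing it gives the bound on $\|D\|$, and then the expansion. ∎

For a density $f$ on $\mathbb R^N$, let

$$\Psi(t)=1-\int\sqrt{f(v)f(v-t)}\,dv .$$

We use two standard bounds for the Hellinger process [4].

**Lemma 5:** Let $\mathbb P,\mathbb P'$ have densities $p=\prod_{k<T}f(u_k-a_k)$ and $p'=\prod_{k<T}f(u_k-a_k')$, where $a_k,a_k'$ are functions of $u_0,\dots,u_{k-1}$. Put $S=\sum_{k<T}\Psi(a_k'-a_k)$. For $0<\eta<1$ and $t>0$,

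$$d_{\rm TV}(\mathbb P,\mathbb P')\le\mathbb P(S>\eta)+\sqrt{2\eta}, \tag{9}$$

$$\mathbb P(p'\ge p,\ S\ge t)\le e^{-t}. \tag{10}$$

*Proof:* Write $\Psi_k=\Psi(a_k'-a_k)$. Under $\mathbb P$, the square root of the $k$th factor of $p'/p$ has conditional mean $1-\Psi_k\le e^{-\Psi_k}$. Thus $\mathbb E[\sqrt{p'/p}\,e^S]\le1$, which gives (10).

Let $\mathbb Q$ use $a_k'$ while $\sum_{l\le k}\Psi_l\le\eta$, and $a_k$ afterwards. It agrees with $\mathbb P'$ on $\{S\le\eta\}$. The square root of its likelihood ratio to $\mathbb P$, divided by the product of $1-\Psi_k$ over the steps that use $a_k'$, has mean one. That product is at least $1-\eta$. Hence the Hellinger affinity of $\mathbb P$ and $\mathbb Q$ is at least $1-\eta$, and $d_{\rm TV}(\mathbb P,\mathbb Q)\le\sqrt{2\eta}$. Splitting any event according to whether $S\le\eta$ gives (9). ∎

## III. PREDICTION OF THE DESTINATION FOR INDEPENDENT PERTURBATIONS

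### A. Perturbations With a Density

*Assumption 3.1:* The elements of all the $v_k$ are independent and identically distributed, symmetric, and have unit variance and all moments finite. The vector $v_k$ has a density $f$ for which

$$\lim_{t\to0}\frac{\log\Psi(t)}{\log|t|}=\alpha>0 .$$

*Remark 1:* The exponent $\alpha$ is the same for the vector as for one element. It is at most $2$, because $\sqrt\Psi$ is subadditive. Laws with finite Fisher information have $\alpha=2$. A scalar density proportional to $(a^2-v^2)_+^{\kappa-1}$ has $\alpha=\min(\kappa,2)$; see [3]. In particular $\alpha=1$ for the uniform law, and $\alpha=1/2$ for the arcsine law, which is that of the sine of a uniform phase.

**Theorem 2:** Let Assumptions 2.1 and 3.1 hold, and put $\tau_*=2\alpha/(2+\alpha)$.

(i) If $\tau<\tau_*$ and the integer $j\ge0$ satisfies

$$j<\frac{\tau}{\alpha(1-\tau)}<j+1, \tag{11}$$

then $\mathcal R\to r_j$.

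(ii) If $\tau>\tau_*$, then $\mathcal R\to0$.

*Remark 2:* For Gaussian perturbations $\tau_*=1$, and the steps occur at $\tau=2/3,\,4/5,\,6/7,\dots$. For the class in (6), the error vanishes above $\tau=(2N+2)/(2N+3)$ and stays positive below it. For diagonal maps it vanishes above $4/5$. For uniform perturbations it vanishes above $2/3$, whatever the dimension or condition number.

*Proof of Theorem 2:* The density of $\mathbb P_\theta$ is $p_\theta=\prod_{k<T}f(u_k-x_k^\theta)$. Thus Lemma 5 applies with $S=\sum_{k<T}\Psi(D_k)$. Here $\gamma=1/2$.

*Step 1: The lower bound.* For a $j$-equivalent pair, $c_1=\dots=c_j=0$. Lemma 4 and Assumption 3.1 give

$$S\preceq T\big(s^{j+1}+\beta\sqrt T\big)^\alpha .$$

The term $Ts^{\alpha(j+1)}$ is of the order of a positive power of $\beta$ by (11). So is $T(\beta\sqrt T)^\alpha$ when $\tau<\tau_*$. Now (9) and Lemma 3(a) give $\liminf\mathcal R\ge r_j$.

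*Step 2: The trend cannot cancel the fluctuation.* Let $\mathcal Q$ be a compact set of nonconstant polynomials of degree at most two. We claim that

$$\sqrt T\preceq\inf_{q\in\mathcal Q}\ \inf_{\deg P\le d}\|W(q)-P\|_{\rm rms}, \tag{12}$$

where $P$ ranges over vector polynomials in $k$.

The map $q\mapsto W_k(q)$ is linear. By Donsker's theorem, $T^{-1/2}W_{\lfloor Tt\rfloor}(\cdot)$ converges in law to a Brownian motion $B_t(\cdot)$ in a finite dimensional space of linear maps. By Skorokhod's representation we may take the convergence to be almost surely uniform.

The quadratic variation of $B(q)$ on $[0,1]$, along dyadic partitions, is a quadratic form in $q$. Almost surely it therefore equals $\mathbb E|W_1(q)|^2$ for all $q$ at once. This is positive on $\mathcal Q$, since $W_1(q)$ is a nonzero polynomial in a vector that has a density.

Suppose the infimum in (12), divided by $\sqrt T$, tended to zero along a subsequence. The rescaled minimizing polynomials would be bounded. By compactness, $B_t(q)$ would be a polynomial in $t$ for some $q\in\mathcal Q$, and so would have zero quadratic variation. Hence the ratio has a positive lower limit almost surely, which proves (12).

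Now restrict to pairs with $q\in\mathcal Q$, and let $X=\|\Pi-\beta W(q)\|_{\rm rms}$. By (12), $\beta\sqrt T\preceq X$. Also $\|\Pi\|_{\rm rms}\le X+\beta\|W(q)\|\preceq X$. Thus $\Delta\preceq X$. Since $s$ is of the order of a positive power of $\beta$, Lemma 4 gives

$$\Delta\preceq\|D\|_{\rm rms}\le\max_k|D_k|\preceq\Delta .$$

At least $T\|D\|_{\rm rms}^2/(2\max|D_k|^2)$ indices satisfy $|D_k|^2\ge\|D\|_{\rm rms}^2/2$. Since $\beta\le\Delta\le Cs$, Assumption 3.1 yields

$$T\Delta^\alpha\preceq S. \tag{13}$$

*Step 3: An estimator.* Choose a net in $\Theta$ of mesh $\beta^{4/\alpha}$ and of cardinality polynomial in $1/\beta$. Let $\hat\theta$ maximize the likelihood over the net.

If $\theta'$ is the net point nearest to $\theta$, then (7) gives $|D_k|\preceq\beta^{4/\alpha}$, so $S\preceq T\beta^4$. By (9), the two laws approach each other in total variation, uniformly in $\theta$. We may therefore assume that the true parameter is in the net.

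Fix $\delta>0$. In case (i), call a pair *distant* if $\sum_{i\le j}|m_i'-m_i|\ge\delta$. In case (ii), call it distant if its destinations differ by at least $\delta$. The differences $q$ of distant pairs form a compact set containing no constant, so (13) applies.

In case (i), (8) gives $\Delta\ge\delta s^j/C$, and $Ts^{\alpha j}$ grows as a power of $1/\beta$ by (11). In case (ii), $\Delta\ge\beta\sqrt T$, and $T(\beta\sqrt T)^\alpha$ grows as a power of $1/\beta$. In either case there is $\kappa>0$ such that, with probability tending to one, $S\ge\beta^{-\kappa}$ for all distant pairs.

By (10) and a union bound, $\hat\theta$ is distant from $\theta$ with probability at most

$$o(1)+C\beta^{-C}\exp(-\beta^{-\kappa}),$$

uniformly in $\theta$. This proves (ii). With Lemma 3(b) it completes (i). ∎

### B. Gaussian Case

By Theorem 1, no independent perturbation satisfying Assumption 1.1 has a higher staircase than the Gaussian. Other smooth laws have the same staircase, but they differ at the steps themselves.

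**Theorem 3:** Let Assumptions 2.1 and 3.1 hold, and let the scalar density have finite Fisher information $J$. Let $j\ge1$ and $\tau=2j/(2j+1)$, and let $\theta,\theta'$ be $(j-1)$-equivalent. Then

$$d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta'})\to2\Phi\big(\tfrac12\sqrt{JV}\big)-1,\qquad V=\frac{4^jb^{2j+1}}{(2j+1)(j!)^2}\,|m_j'-m_j|^2,$$

where $\Phi$ is the standard normal distribution function.

*Remark 3:* At unit variance $J\ge1$, with equality only for the Gaussian. Among these laws it is therefore the unique one that makes such pairs, with $m_j'\ne m_j$, hardest to distinguish. The time needed to do so with a given reliability is proportional to $J^{-1/(2j+1)}$.

*Proof of Theorem 3:* Put $a_k=-\binom kj(-2\beta)^j(m_j'-m_j)$. Here $s^j$ is of order $T^{-1/2}$, and $\beta\sqrt T=sT^{-1/2}$. Lemma 4 and (8), with $\theta'$ as the true parameter, give

$$|x_k^{\theta'}-x_k^\theta-a_k|\preceq sT^{-1/2}.$$

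Let $\mathbb Q$ have density $\prod f(u_k-x_k^\theta-a_k)$. Since $\Psi(t)\le J|t|^2/8$, (9) gives $d_{\rm TV}(\mathbb P_{\theta'},\mathbb Q)\to0$.

The bijection $(u_k)\mapsto(u_k-x_k^\theta)$ takes $\mathbb P_\theta$ and $\mathbb Q$ to the product densities $\prod f(v_k)$ and $\prod f(v_k-a_k)$. The shifts are deterministic, with $\max|a_k|\to0$ and $\sum|a_k|^2\to V$. Under these conditions the log likelihood ratio $\Lambda$ converges, under the first law, to $N(-JV/2,JV)$ [3, Ch. II]. The total variation distance is $\mathbb E(1-e^\Lambda)_+$, which has the stated limit. ∎

### C. Bernoulli Case

**Theorem 4:** Let Assumption 2.1 hold, and let the $v_k$ be independent and uniform on $\{-1,1\}^N$. Let $Y$ bound $|y_\theta|$ on $[-2,2]^N$ for all $\theta$. For any $\beta,T$ with $\beta TY<1$, there is an estimator such that

$$\mathbb P_\theta(\hat x=x^*)\ge1-\frac{16(N+1)(N+2)}T\qquad\text{for every }\theta\in\Theta .$$

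*Proof:* By induction, each element of $x_k$ has modulus at most $\beta kY<1$. The signs of $u_k$ therefore reveal $v_k$, and hence $x_k$. Then (1) reveals $y(u_k)$ for $k\le T-2$.

Let $\mathcal V_k$ be the space of polynomials of degree at most two vanishing at $u_0,\dots,u_{k-1}$. If $\mathcal V_{T-1}=\{0\}$, recover $y$ by interpolation. Otherwise output $x_{T-1}$.

Call a polynomial *null at $x$* if it vanishes on $x+\{-1,1\}^N$. A polynomial of degree at most two that is null at $x$ has a diagonal Hessian and zero gradient at $x$. If it is null at two points that differ in every coordinate, it is therefore zero. If it is not null at $x$, it is nonzero on at least a quarter of the cube. To see this, reduce it to multilinear form and fix the variables outside a monomial of highest degree.

If $y$ is null at $x_k$, then the state equals $x^*$ from time $k$ on. The estimator is thus correct if, for some $k<T$, either $y$ is null at $x_k$ or $\mathcal V_k=\{0\}$.

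Suppose neither holds at time $k$, and take $0\ne q\in\mathcal V_k$. If $q$ is not null at $x_k$, then $q(u_k)\ne0$ with conditional probability at least $1/4$. Otherwise, $y(u_k)\ne0$ with probability at least $1/4$. In that event every coordinate of the state moves, so $q$ is not null at $x_{k+1}$.

In either case two steps lower $\dim\mathcal V_k$ with conditional probability at least $1/16$. The initial dimension is $(N+1)(N+2)/2$, so the expected time required is at most $16(N+1)(N+2)$. Markov's inequality completes the proof. ∎

## IV. PERTURBATIONS WITH LONG MEMORY

Independent perturbations cannot have $\alpha>2$, but correlated ones reach this range. Fractional Gaussian noise of index $\gamma\in(1/2,1)$ is the centered stationary Gaussian sequence whose sums of $k$ consecutive terms have variance $k^{2\gamma}$. Its correlations are positive, and its spectral density satisfies $g(\omega)\ge|\omega|^{1-2\gamma}/C$ on $[-\pi,\pi]$ [1].

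**Theorem 5:** Let Assumption 2.1 hold, and let the elements of $v_k$ be independent fractional Gaussian noises of index $\gamma\in(1/2,1)$. Then Assumption 1.1 holds. If (11) holds with $\alpha=1/(1-\gamma)$, then $\mathcal R\to r_j$.

*Remark 4:* For $\tau<1/(2-\gamma)$ the observations are thus asymptotically useless, and this threshold can be brought arbitrarily close to one. By Theorem 1, no perturbation with the same $\gamma$ in Assumption 1.1 has a higher staircase.

The cost is accuracy. The scheme still follows (2) over times of order $1/\beta$, but the bound of Lemma 1 becomes $\beta^{1-\gamma}$ instead of $\beta^{1/2}$. This reflects the size of the forcing in (5), whose first Hermite component is $-\beta\,\mathbb E[v_0v_0^\top y(v_0)]\sum_{l<k}v_l$.

*Proof of Theorem 5:* By Hermite expansion, the covariance of $\phi(v_0)$ and $\phi(v_k)$ is at most $\operatorname{var}\phi(v_0)$ times the correlation at lag $k$. This gives Assumption 1.1 for $p=2$. All $L^p$ norms of Gaussian polynomials of bounded degree are equivalent [5], which gives the other values of $p$. Theorem 1 now provides the upper bound.

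For the lower bound, let $\Gamma=KK^\top$ be the covariance matrix of $T$ successive scalar perturbations, with $K$ lower triangular. Apply $K^{-1}$ to each coordinate of the observations. This causal bijection turns the perturbations into independent standard Gaussians and leaves the locations dependent only on the past. Lemma 5 therefore applies, with $S$ at most the sum over coordinates of $D^\top\Gamma^{-1}D/8$.

Fix one coordinate. Extend $D$ by $D_{2T-k}=D_k$ for $0\le k\le T$, and by zero outside $[0,2T]$. Let $\hat D$ be its Fourier transform. Parseval's identity and the Cauchy–Schwarz inequality give

$$D^\top\Gamma^{-1}D=\sup_{a\in\mathbb R^T\setminus\{0\}}\frac{(a^\top D)^2}{a^\top\Gamma a}\le C\int_{-\pi}^\pi|\hat D(\omega)|^2|\omega|^{2\gamma-1}d\omega .$$

For $1\le m\le T$ we have $\sum_k|D_{k+m}-D_k|^2\le Cm\|D\|^2$. On the band $\pi/(2m)<|\omega|\le\pi/m$ we have $|e^{im\omega}-1|^2\ge2$. That band therefore contributes at most $Cm^{2-2\gamma}\|D\|^2$. Sum over powers of two $m\le T$. The remaining frequencies satisfy $|\omega|\le\pi/T$ and contribute at most $CT^{1-2\gamma}\sum_k|D_k|^2$. Hence

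$$S\le CT^{2-2\gamma}\|D\|^2 .$$

For a $j$-equivalent pair, Lemma 4 gives $\sqrt S\preceq T^{1-\gamma}s^{j+1}+s$. By (11) this is bounded by a positive power of $\beta$. Apply (9) and Lemma 3(a). ∎

## V. EFFECT OF ACTUATOR DYNAMICS AND WASHOUT FILTERS

The complete loop of [9] contains an actuator and a washout filter, and it delays the demodulating signal by the relative degree $n$ of the actuator.

*Assumption 5.1:* The scalar transfer functions $G(z)=\sum_{i\ge n}g_iz^{-i}$ and $H(z)=\sum_{i\ge0}h_iz^{-i}$ are rational, stable and known to the observer, with $g_n>0$, $G(1)=1$ and $h_0=1$.

After the static gain of the actuator is absorbed into the map, this covers the first order actuator and washout filter analyzed in [9]. The loop is

$$u=G(x+v),\qquad x_{k+1}=x_k-\beta v_{k-n}\,(Hy(u))_k. \tag{14}$$

It starts at rest, with $x_k=0$ for $k\le0$ and $v_k=0$ for $k<0$. The observer sees $u_n,\dots,u_{n+T-1}$.

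**Theorem 6:** Under Assumptions 2.1, 3.1 and 5.1, both conclusions of Theorem 2 hold for (14).

*Proof:* Since $g_n\ne0$, the observations are equivalent to $w_k=x_k+v_k$ for $k<T$. For any candidate map, (14) determines $x_k$ from $w_0,\dots,w_{k-1}$. The likelihood therefore has the same form as before, and (7) becomes

$$D_{k+1}=D_k+\beta(Hy_{\theta'}(u))_kD_{k-n}-\beta v_{k-n}(Hq(u))_k. \tag{15}$$

It remains to find substitutes for (3) and (12). By induction, $|x_{k+1}-x_k|\preceq\beta$ and $|x_k|\preceq s$. Extend the perturbations to a two-sided independent sequence $\tilde v$, and define

$$F_l(x)=\tilde v_{l-n}\sum_{i\ge0}h_i\,q\big(x+(G\tilde v)_{l-i}\big).$$

Since $G(1)=1$, we have $|(Gx)_{l-i}-x_l|\preceq(1+i)\beta$. Also $|\tilde v_{-i}|\preceq1+i$ for all $i\ge0$. The filter coefficients decay exponentially, so for some $\lambda<1$,

$$|v_{l-n}(Hq(u))_l-F_l(x_l)|\preceq\beta+\lambda^l .$$

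These errors have sum $\preceq1$.

Let $2Q$ be the Hessian of $q$, let $\eta_l=\sum_{i>n}g_i\tilde v_{l-i}$, and let $\mathbb E_l$ denote expectation given the perturbations before time $l-n$. Only the term $i=0$ of $F_l$ has a nonzero conditional mean, and

$$\mathbb E_lF_l(x)=g_n\nabla q(x)+2g_nQ\eta_l .$$

The coefficients of the moving average $\eta_l-(1-g_n)\tilde v_{l-n}$ sum to zero. It therefore equals $\xi_l-\xi_{l+1}$ for a stationary moving average $\xi$ with exponentially decaying coefficients. Consequently

$$F_l(x)=g_n\nabla q(x)+\zeta_l(x)+2g_nQ(\xi_l-\xi_{l+1}),$$

where

$$\zeta_l(x)=F_l(x)-\mathbb E_lF_l(x)+2g_n(1-g_n)Q\tilde v_{l-n}.$$

The terms in $\xi$ telescope, with sum $\preceq1$. The function $\zeta_l$ is polynomial in $x$ and linear in $q$. Its coefficients are stationary ergodic martingale differences with all moments finite. By Burkholder's inequality they satisfy (4) with $\gamma=1/2$.

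Put $W_k(q)=\sum_{l<k}\zeta_l(0)$. The summation by parts and Gronwall steps of Lemma 1 now give

$$\Big|\sum_{l<k}v_{l-n}(Hq(u))_l-g_n\sum_{l<k}\nabla q(\bar x_l)-W_k(q)\Big|\preceq s\sqrt T+1,$$

where $\bar x$ is given by (2) with $g_n\beta$ in place of $\beta$. Make the same replacement in $\Pi$. Summing (15) as in Lemma 4 gives

$$|D_k-\Pi_k+\beta W_k(q)|\preceq(s+T^{-1/2})\Delta,\qquad|D_k|\preceq\Delta .$$

The proof of Theorem 2 uses only these pointwise bounds, with a relative error bounded by a positive power of $\beta$.

Finally, Donsker's theorem holds for stationary ergodic square integrable martingale differences, with limiting covariance that of one difference [2, Ch. 7]. Given the past, $\zeta_l(0)$ is a polynomial in $v=\tilde v_{l-n}$. Its leading part is $g_n^2v(v^\top Qv)$ if $Q\ne0$, and $g_nvv^\top\nabla q(0)$ if $Q=0$. It thus has positive variance for every nonconstant $q$, and (12) follows as before. Steps 1–3 of the proof of Theorem 2 now apply. ∎

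## VI. EXAMPLE

Take the class in (6) with $N\ge5$ and $\lambda_+/\lambda_-=9$. Then $r_j/R=2/(2^j+2^{-j})$ for $j\le4$. Table I lists the limits for scheme (1) given by Theorems 2, 4 and 5. All five perturbations have the same variance and the same averaged trajectory.

**TABLE I.** Limit of $\mathcal R/R$ after $\beta^{-\tau}$ steps

| Perturbation | $\tau=0.35$ | $0.6$ | $0.7$ | $0.85$ | $0.9$ |
|---|---|---|---|---|---|
| Bernoulli | 0 | 0 | 0 | 0 | 0 |
| Arcsine | 4/5 | 0 | 0 | 0 | 0 |
| Uniform | 1 | 4/5 | 0 | 0 | 0 |
| Gaussian | 1 | 1 | 4/5 | 8/17 | 32/257 |
| Fractional Gaussian, $\gamma=0.9$ | 1 | 1 | 1 | 1 | 1 |

These are limits, not simulation results. The later steps have nearby exponents, so they separate only at very small gains.

## VII. FURTHER WORK

The estimator of Theorem 1 tolerates independent Gaussian errors in the observed positions, and such errors cannot help the observer. The Gaussian and fractional Gaussian staircases therefore persist under noisy observation. Theorem 2(ii) and Theorem 4 use exact positions, and the precision they require remains to be determined. Other open cases are nonquadratic maps, unknown actuators, and dimensions that grow as the gain decreases.
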